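\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\priv}{\theta^{priv}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Differentially Private Empirical Risk Minimization with Submodular Losses: Objective Perturbation with Dimension-Free Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation adds a random term to an empirical risk and releases the exact minimizer. Its known analyses need smooth losses, or noise that grows with the size of the domain or with the number of variables that one record involves. We show that submodularity removes these requirements. Let $p$ parameters take $m$ values each, and give every value of every parameter an independent Laplace cost of scale $O(\log(1/\delta)/\epsilon)$. We prove that the minimizer is $(\epsilon,\delta)$-differentially private for all submodular or supermodular losses with values in $[0,1]$, under any constraints and any regularizer. The scale does not depend on $p$ or $m$, and is of optimal order for this mechanism when $\delta\le\epsilon^2$. The same analysis covers Lipschitz generalized linear losses, convex or not, on a grid in the ball of any submodular norm. Thus every exact algorithm for minimizing a sum of bounded submodular functions becomes private once its unary costs are perturbed. For Lipschitz submodular losses on $[0,1]^p$, which need not be convex, we obtain in polynomial time an excess risk of $\tilde O(\sqrt{s/n}+s/(\epsilon n))$ from $n$ samples against the best $s$-sparse vector. The proof moves the noise along vertices of a symmetric submodular polyhedron, using a contraction and a dilation in place of the usual translation.
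\end{abstract}

\section{Introduction}
A model fitted to personal records can disclose those records. Differential privacy~\cite{DR} limits this disclosure by requiring that no single record change the distribution of the model by much. For Empirical Risk Minimization (ERM), one of the oldest ways to meet this requirement is objective perturbation~\cite{CMS,KST}. Noise is drawn once and added to the objective, which is then handed to an ordinary solver. The output is an exact minimizer, so it keeps the structure that the regularizer is meant to induce.

Kumar and Deisenroth~\cite{KD} studied private ERM when this structure is described by a submodular function. They observed that perturbing the objective translates a dual problem posed on a symmetric submodular polyhedron. They asked how the structure of this polyhedron could improve the analysis of objective perturbation, and they proposed to look for private versions of the combinatorial algorithms of submodular optimization.

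There is an obstacle. Combinatorial algorithms are designed for objectives with no smoothness, where the classical privacy proof does not apply. The remaining proofs translate the noise so as to cancel the effect of one record. This works for an edge of a graph, which involves two variables~\cite{DMN}. It fails for the simplest group function, $\min\{|A|,1\}$, where the translation must move all $p$ coordinates. The noise, and with it the excess risk, then grows by a power of $p$.

{\em Contribution.} We show that this growth is unnecessary. (i) We prove that objective perturbation on a finite grid is private with dimension-free noise whenever the variation of each loss is controlled by a bounded non-decreasing submodular function (Theorem~\ref{thm:privacy}). The constraints and the regularizer are arbitrary. (ii) We prove that \emph{every} bounded submodular function on a grid, monotone or not, is controlled in this way (Theorem~\ref{thm:sub}). So are Lipschitz generalized linear losses on the ball of a submodular norm. (iii) We derive excess risk bounds for the unrelaxed structured sparsity penalty. For submodular losses they are attained in polynomial time, by one call to a combinatorial algorithm. (iv) We show that the noise scale cannot be reduced in order, and that the sparse empirical risk bound is within a factor $O(\log(1/\delta))$ of the best possible for any private algorithm.

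\section{Background}
Let $V=\{1,\dots,p\}$, and let $\T\subset\rb$ be a set of $m\ge2$ values that contains $0$. The parameter $\theta$ ranges over a non-empty set $\Theta\subseteq\T^p$. Given records $D=(d_1,\dots,d_n)$, a loss $l$ and a regularizer $r:\Theta\to\rb$, we write
\begin{equation}
\hat J(\theta)=\frac1n\sum_{i=1}^n l(\theta;d_i),\qquad
\mathcal L(\theta;D)=\hat J(\theta)+\frac1n r(\theta).
\label{eq:erm}
\end{equation}
Both $\Theta$ and $r$ are public. When the records are i.i.d., the population risk is $J(\theta)=\E\, l(\theta;d)$.

A set function $H$ is submodular if $H(A)+H(B)\ge H(A\cup B)+H(A\cap B)$ for all $A,B$. We call it a \emph{polymatroid function} if it is also non-decreasing and $H(\varnothing)=0$. Structured sparsity is encoded by the penalty $r(\theta)=\lambda F(\supp(\theta))$, where $F$ is a polymatroid function on $V$ and $\supp(\theta)=\{j:\theta_j\ne0\}$. If $F$ is positive on singletons, the convex relaxation of $F(\supp(\theta))$ is the norm $\Omega_\infty(\theta)=f(|\theta|)$, where $f$ is the Lov\'asz extension of $F$~\cite{Bach10}.

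A function $G:\T^p\to\rb$ is submodular if
$$G(\theta)+G(\eta)\ge G(\theta\vee\eta)+G(\theta\wedge\eta),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Equivalently, the increment of $G$ when one coordinate is raised from $t$ to $t'>t$ is non-increasing in the other coordinates. The function is supermodular if $-G$ is submodular. Submodular functions need not be convex. Examples are hypergraph cuts, coverage functions, matroid ranks, concave functions of $x^\top\theta$ with $x\ge0$, convex functions of $\theta_j-\theta_{j'}$, and log-sum-exp losses; see~\cite{Bach13,Bach19}.

{\em Symmetric submodular polyhedron.} For a polymatroid function $H$, let
$$|P|(H)=\{w:\ |w|(B)\le H(B)\text{ for all }B\},\qquad\text{where } w(B)=\sum_{i\in B}w_i .$$
For $H=F$ this is the unit ball of the dual norm $\Omega_\infty^*$. We use the basic property of the greedy algorithm~\cite{Bach13}: for every set $A$ there is a non-negative $w\in|P|(H)$, supported on $A$, with $w(A)=H(A)$. It is obtained by listing the elements of $A$ and giving each its marginal value. We call it a \emph{greedy vector of $H$ on $A$}.

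\paragraph{Notation.} We identify $\theta\in\T^p$ with the set $E_\theta=\{(j,\theta_j):j\in V\}\subset V\times\T$, and write $e_\theta$ for the indicator vector of $E_\theta$. We denote by $\mu$ the Laplace distribution on $\rb^{V\times\T}$, with density proportional to $e^{-\|b\|_1/\sigma}$.

Let a map $\Psi$ be injective on a Borel set $B$, and affine with determinant at least $\Gamma>0$ on each of finitely many Borel pieces that partition $B$. If $\|\Psi(b)-b\|_1\le\ell$ on $B$, a change of variables gives
\begin{equation}
\mu(\Psi(B))\ge\Gamma e^{-\ell/\sigma}\mu(B).
\label{eq:change}
\end{equation}

\paragraph{Problem definition.} We study the mechanism
\begin{equation}
\priv=\argmin_{\theta\in\Theta}\ \mathcal L(\theta;D)-\frac1n\sum_{j=1}^p b_{j,\theta_j},\qquad b\sim\mu .
\label{eq:mech}
\end{equation}
The minimizer is almost surely unique. The question is how small $\sigma$ can be.

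The noise term is $b^\top e_\theta/n$. For $m=2$ it is linear in $\theta$ up to a constant. For larger $m$, a term linear in $\theta$ would not suffice. On $\{0,\frac12,1\}$ it never selects $\frac12$ when the loss is zero, but does so with probability of order $1/\sigma$ when the loss is $|\theta-\frac12|$.

\paragraph{Dual description.} Put $\Phi=n\mathcal L(\cdot\,;D)$. The unique minimizer in \eqref{eq:mech} is $\theta$ exactly when $b$ lies in the open polyhedron
\begin{equation}
R_\theta=\{b:\ (e_\eta-e_\theta)^\top b<\Phi(\eta)-\Phi(\theta)\ \text{ for all }\eta\in\Theta\setminus\{\theta\}\}.
\label{eq:cell}
\end{equation}
We call $R_\theta$ the \emph{cell} of $\theta$. Replacing one record moves the facets of all the cells, and we must bound the change in their measures.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Losses in $[0,1]$ & Excess empirical risk & Reference\\
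\midrule
Gibbs sampling & any & $O\big(\frac{p\log m}{\epsilon n}\big)$ & \cite{MT}\\[3pt]
Noisy gradients & submodular, $m=2$ & $\tilde O\big(\frac{p}{\epsilon n}\big)$ & from \cite{BST}\\[3pt]
One minimization & graph edges, $m=2$ & $O\big(\frac{p}{\epsilon n}\big)$ & \cite{DMN}\\[3pt]
One minimization & any & $O\big(\frac{m^2p^{3/2}\sqrt{\log(1/\delta)}}{\epsilon n}\big)$ & \cite{NRVW}\\[3pt]
One minimization & sub- or supermodular & $O\big(\frac{p\log m\,\log(1/\delta)}{\epsilon n}\big)$ & this paper\\
\bottomrule
\end{tabular}
\caption{Private minimization over a uniform grid $\T^p$, without sparsity.}
\label{table}
\end{table}

\section{Related work}
Two datasets are neighbors if one is obtained from the other by replacing one record.

\begin{definition}[Differential privacy~\cite{DR}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(D)\in\mathcal E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in\mathcal E]+\delta$ for all neighbors $D,D'$ and all events $\mathcal E$.
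\end{definition}

We assume $0<\epsilon\le1$ and $\delta\le1/4$ throughout, with $\delta>0$ in the upper bounds.

The classical analyses of objective perturbation~\cite{CMS,KST} invert the first-order optimality condition and compare Jacobians. They and their refinements~\cite{RKW,CC26,WA} assume smooth losses. On discrete domains, Neel, Roth and Wu~\cite{NRW} and Neel, Roth, Vietri and Wu~\cite{NRVW} need neither smoothness nor convexity, but they lose polynomial factors against the exponential mechanism~\cite{MT}; see Table~\ref{table}.

The closest result is that of Dalirrooyfard, Mitrovi\'c and Nevmyvaka~\cite{DMN}, who make minimum $s$-$t$ cut private by perturbing the unary costs. Chandra, Dinitz, Fan and Zou~\cite{CDFZ} develop a shifting argument for multiway cut. A recent application of that argument to dense subhypergraphs has error proportional to the size of the hyperedges~\cite{Witness}. These three works obtain $\delta=0$. Proposition~\ref{prop:noise} shows that \eqref{eq:mech} cannot have both $\delta=0$ and dimension-free noise. Outside privacy, mechanisms of the form \eqref{eq:mech} are known as perturb-and-MAP~\cite{PY}.

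Gupta, Ligett, McSherry, Roth and Talwar~\cite{GLMRT} showed that the privacy loss of randomized greedy maximization of a sum of monotone submodular functions does not grow with the number of rounds. Our result is similar in spirit. Their proof follows a sequence of random choices, and an exact minimizer provides no such sequence.

One can also run private gradient methods on the Lov\'asz extension~\cite{CC19}. For $m=2$, the method of~\cite{BST} then already gives a nearly optimal dense rate, and what is new here is that one exact minimization suffices. For larger grids the convex extension has dimension $p(m-1)$, and the bound of~\cite{BST} is polynomial in $m$. Ours is logarithmic in $m$.

Several of our tools have precedents. Sorting points by a power of a dilation factor is the idea behind the Steiner formula for polyhedra~\cite{Schneider}. Showing that bad configurations are rare by injecting them into a much heavier set resembles Razborov's proof of the switching lemma~\cite{Razborov}. Averaging a submodular function over a random half of the coordinates comes from~\cite{FMV}. The utility proof is the usual argument for complexity penalties~\cite{BC}, and the lower bound on the risk is a packing argument~\cite{HT}.

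\section{Private risk minimization with submodular losses}
The following property is all that the privacy proof asks of a loss.

\begin{definition}
A function $G:\Theta\to\rb$ is \emph{$K$-dominated}, for $K>0$, if there is a polymatroid function $H$ on $V\times\T$ with $H(V\times\T)\le K$ such that
\begin{equation}
|G(\eta)-G(\theta)|\le H(E_\theta\cup E_\eta)-H(E_\theta\cap E_\eta)\quad\text{for all }\theta,\eta\in\Theta.
\label{eq:dom}
\end{equation}
\end{definition}

Non-negative combinations of polymatroid functions are polymatroid functions. Hence, if each $G_i$ is $K_i$-dominated and $|\phi(z)-\phi(z')|\le\sum_iL_i|z_i-z_i'|$, then $\phi(G_1,G_2,\dots)$ is $(\sum_iL_iK_i)$-dominated. This includes sums, differences, maxima and minima. The function $H$ may differ from record to record, and the mechanism does not need to know it.

\subsection{Objective perturbation}

\begin{theorem}[Privacy guarantee]
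\label{thm:privacy}
Let $\Theta\subseteq\T^p$ and $r:\Theta\to\rb$ be arbitrary. Suppose that $l(\cdot\,;d)$ is $K$-dominated for every record $d$. Then mechanism \eqref{eq:mech} is $(\epsilon,\delta)$-differentially private whenever
$$\sigma\ge\frac{62K\lceil\log_2(1/\delta)\rceil}{\epsilon}.$$
\end{theorem}

We will attach to each noise vector $b$ a number $k(b)$ of directions. Contracting along these directions carries $b$ into the cell of the same output for the neighboring dataset, at a cost in measure of $e^{O(Kk(b)/\sigma)}$. Dilating along them multiplies volume by $6^{k(b)}$, and after a shift the images of different cells are disjoint. The total measure is one, so $k(b)$ is rarely large.

We need two lemmas. The first obtains the directions from $|P|(H)$.

\begin{lemma}
\label{lem:dir}
Let $G$ be $\kappa$-dominated. There are vectors $u_\theta$ and $h_{\theta\eta}$ in $\rb^{V\times\T}$ such that, for all $\theta,\eta,\zeta\in\Theta$,
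\begin{itemize}
\item[(a)] $\|u_\theta\|_1\le\kappa$ and $\|h_{\theta\eta}\|_1\le\kappa$;
\item[(b)] $(e_\eta-e_\theta)^\top h_{\theta\eta}\ge|G(\eta)-G(\theta)|$;
\item[(c)] $0\le(e_\zeta-e_\theta)^\top h_{\theta\eta}\le(e_\zeta-e_\theta)^\top(u_\zeta-u_\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be as in \eqref{eq:dom}. For each $\theta$, fix a greedy vector $u_\theta$ of $H$ on $E_\theta$. Since $u_\theta(E_\theta)=H(E_\theta)$ and $u_\theta\in|P|(H)$,
\begin{equation}
u_\theta(E_\theta\setminus E_\zeta)\ge H(E_\theta)-H(E_\theta\cap E_\zeta).
\label{eq:u}
\end{equation}
Let $v$ be a greedy vector on $E_\eta\setminus E_\theta$ of the polymatroid function $S\mapsto H(E_\theta\cup S)-H(E_\theta)$. Set $h_{\theta\eta}=v-u_\theta$. Then $\|u_\theta\|_1\le\|h_{\theta\eta}\|_1=H(E_\theta\cup E_\eta)$, which gives (a). Moreover,
\begin{equation}
(e_\zeta-e_\theta)^\top h_{\theta\eta}=v(E_\zeta\setminus E_\theta)+u_\theta(E_\theta\setminus E_\zeta)\ge0.
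\label{eq:h}
\end{equation}
For $\zeta=\eta$ the first term equals $H(E_\theta\cup E_\eta)-H(E_\theta)$, so \eqref{eq:u} and \eqref{eq:dom} give (b). For any $\zeta$, submodularity and \eqref{eq:u} with $\theta$ and $\zeta$ exchanged give
\begin{align*}
v(E_\zeta\setminus E_\theta)&\le H(E_\theta\cup E_\zeta)-H(E_\theta)\\
&\le H(E_\zeta)-H(E_\theta\cap E_\zeta)\le u_\zeta(E_\zeta\setminus E_\theta).
\end{align*}
Thus \eqref{eq:h} is at most $u_\zeta(E_\zeta\setminus E_\theta)+u_\theta(E_\theta\setminus E_\zeta)=(e_\zeta-e_\theta)^\top(u_\zeta-u_\theta)$, which is (c).
\end{proof}

The second lemma constructs the contraction and the dilation on one cell. It uses only the fact that a direction which helps with one facet does no harm to another.

\begin{lemma}
\label{lem:lp}
Let $a_1,\dots,a_N$ and $h_1,\dots,h_N$ be vectors in a Euclidean space with $M_{ij}:=a_i^\top h_j\ge0$ for all $i,j$. Let $c\in\rb^N$ and $\tau>0$, and put
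$$R=\{b:a_i^\top b<c_i\ \forall i\},\qquad Q=\{z:a_i^\top z\le c_i-\tau M_{ii}\ \forall i\}.$$
There are Borel maps $\alpha:R\to\rb_+^N$ and $k:R\to\{0,\dots,N\}$ such that, with
$$\Delta(b)=\sum_j\alpha_j(b)h_j,\qquad\Psi_\rho(b)=b+(\rho-1)\Delta(b),$$
the following hold for every $\rho>0$.
\begin{itemize}
\item[(a)] For all $b\in R$, we have $b-\Delta(b)\in Q$ and $\sum_j\alpha_j(b)\le\tau k(b)$.
\item[(b)] $R$ splits into finitely many Borel sets, on each of which $k$ is constant and $\Psi_\rho$ agrees with an affine map of determinant $\rho^k$.
\item[(c)] $\Psi_\rho$ is injective on $R$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $\alpha\in\rb_+^N$ \emph{feasible for $b$} if $b-\sum_j\alpha_jh_j\in Q$. This means that $M\alpha\ge w(b)$, where $w_i(b)=a_i^\top b-c_i+\tau M_{ii}$. For $b\in R$ we have $w_i(b)<\tau M_{ii}$, so $\tau\mathbf 1$ is feasible.

Order vectors first by the sum of their entries and then lexicographically. This total order $\prec$ is invariant under translation and positive scaling. For every $b$ that has a feasible vector, whether or not $b\in R$, let $\alpha(b)$ be the least one. It exists because the feasible vectors of minimum sum form a non-empty compact polytope. It is a vertex of the feasible polyhedron, since the midpoint of two distinct vectors comes after one of them. The vertices are among finitely many basic solutions, each affine in $b$, so $\alpha$ is Borel.

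\emph{(a)} Fix $b\in R$. The vector $\alpha(b)$ minimizes $\mathbf 1^\top\alpha$, so $\mathbf 1$ is a non-negative combination of the normals of the active constraints. By Carath\'eodory's theorem, the normals used can be taken linearly independent. Since $\alpha(b)$ is a vertex, they extend to a basis of $\rb^N$ made of active normals. Let this basis consist of the rows of $M$ indexed by $I$ and the unit vectors indexed by the complement of $I'$. Then $|I|=|I'|$, the submatrix $M_{II'}$ is invertible, $\alpha(b)$ vanishes outside $I'$, and
\begin{equation}
\alpha_{I'}(b)=M_{II'}^{-1}w_I(b),\qquad
\mathbf 1^\top=\sum_{i\in I}y_iM_{i\cdot}+\nu^\top
\label{eq:basis}
\end{equation}
for some $y\ge0$ and some $\nu\ge0$ that vanishes on $I'$. Take the first pair $(I,I')$ with these properties in a fixed enumeration, and set $k(b)=|I|$.

All entries of $M$ are non-negative, so coordinate $i$ of the second identity gives $y_iM_{ii}\le1$ for $i\in I$. Therefore
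$$\mathbf 1^\top\alpha(b)=\sum_{i\in I}y_iw_i(b)\le\tau\sum_{i\in I}y_iM_{ii}\le\tau k(b).$$

\emph{(b)} Partition $R$ according to the pair $(I,I')$. Let $A$ have rows $a_i^\top$ for $i\in I$, and let $B$ have columns $h_j$ for $j\in I'$, so that $AB=M_{II'}$. By \eqref{eq:basis}, on this piece $\Psi_\rho$ is affine with linear part $\mathrm{Id}+(\rho-1)B(AB)^{-1}A$. The matrix $B(AB)^{-1}A$ is a projection of rank $k$, so the determinant is $\rho^k$.

\emph{(c)} Write $\alpha=\alpha(b)$ and $b'=\Psi_\rho(b)$. We claim that $\alpha(b')=\rho\alpha$. The vector $\rho\alpha$ is feasible for $b'$, because $b'-\rho\Delta(b)=b-\Delta(b)$. Suppose that some $\alpha'\prec\rho\alpha$ is also feasible for $b'$. For $0<t\le\min\{1,1/\rho\}$, the vector $\alpha''=\alpha+t(\alpha'-\rho\alpha)$ is non-negative, and
$$b-\sum_j\alpha_j''h_j=(1-t)\big(b-\Delta(b)\big)+t\Big(b'-\sum_j\alpha_j'h_j\Big)\in Q.$$
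So $\alpha''$ is feasible for $b$ and $\alpha''\prec\alpha$, a contradiction. This proves the claim. Hence $b=b'-(1-1/\rho)\sum_j\alpha_j(b')h_j$ is determined by $b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
We may assume $|\Theta|\ge2$. Fix neighbors $D,D'$, with objectives $\Phi,\Phi'$ and cells $R_\theta,R_\theta'$ as in \eqref{eq:cell}. The function $G=\Phi-\Phi'$ is a difference of two losses, so it is $\kappa$-dominated with $\kappa=2K$. Take the vectors given by Lemma~\ref{lem:dir}, and put
$$k_0=\lceil\log_2(1/\delta)\rceil,\qquad\tau=\frac{\sigma}{15\kappa}>2.$$
Apply Lemma~\ref{lem:lp} to each cell $R_\theta$, with indices $\eta\in\Theta\setminus\{\theta\}$ and
$$a_\eta=e_\eta-e_\theta,\qquad h_\eta=h_{\theta\eta},\qquad c_\eta=\Phi(\eta)-\Phi(\theta).$$
Its hypothesis holds by Lemma~\ref{lem:dir}(c). Let $R_\theta^k=\{b\in R_\theta:k(b)=k\}$. On this set, $\|\Delta(b)\|_1\le\tau k\kappa$.

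\emph{Dilation.} Fix $k\ge1$. On $R_\theta^k$ define
$$X_\theta(b)=\Psi_6(b)+10\tau k\,u_\theta=b+5\Delta(b)+10\tau k\,u_\theta .$$
This map is injective and piecewise affine with determinant $6^k$. It moves each point by at most $15\tau k\kappa=k\sigma$ in the $L_1$ norm. By \eqref{eq:change},
\begin{equation}
\mu\big(X_\theta(R_\theta^k)\big)\ge(6/e)^k\mu(R_\theta^k)\ge2^k\mu(R_\theta^k).
\label{eq:dilate}
\end{equation}
Let $\zeta\ne\theta$. Lemma~\ref{lem:dir}(c) and Lemma~\ref{lem:lp}(a) give
$$(e_\zeta-e_\theta)^\top\Delta(b)\le\tau k\,(e_\zeta-e_\theta)^\top(u_\zeta-u_\theta).$$
Together with \eqref{eq:cell}, this shows that every $x\in X_\theta(R_\theta^k)$ satisfies
$$(e_\zeta-e_\theta)^\top x<\Phi(\zeta)-\Phi(\theta)+5\tau k\,(e_\zeta-e_\theta)^\top(u_\zeta+u_\theta).$$
Both sides change sign when $\theta$ and $\zeta$ are exchanged. Every $x\in X_\zeta(R_\zeta^k)$ therefore satisfies the opposite strict inequality. So the sets $X_\theta(R_\theta^k)$, $\theta\in\Theta$, are disjoint, and \eqref{eq:dilate} yields $\sum_\theta\mu(R_\theta^k)\le2^{-k}$. Summing over $k$,
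\begin{equation}
\sum_{\theta\in\Theta}\ \sum_{k>k_0}\mu(R_\theta^k)\le2^{-k_0}\le\delta.
\label{eq:tail}
\end{equation}

\emph{Contraction.} Let $B_\theta=\bigcup_{k\le k_0}R_\theta^k$. For $b\in B_\theta$,
$$\Psi_{1-1/\tau}(b)=\Big(1-\frac1\tau\Big)b+\frac1\tau\big(b-\Delta(b)\big).$$
By \eqref{eq:cell}, Lemma~\ref{lem:lp}(a) and Lemma~\ref{lem:dir}(b), every $\eta\ne\theta$ satisfies
$$a_\eta^\top\Psi_{1-1/\tau}(b)<c_\eta-a_\eta^\top h_\eta\le c_\eta-\big(G(\eta)-G(\theta)\big)=\Phi'(\eta)-\Phi'(\theta).$$
Thus $\Psi_{1-1/\tau}$ maps $B_\theta$ injectively into $R_\theta'$. It moves each point by at most $k_0\kappa$, and its determinants are at least $(1-1/\tau)^{k_0}\ge e^{-2k_0/\tau}$. By \eqref{eq:change},
\begin{equation}
\mu(B_\theta)\le e^{2k_0/\tau+k_0\kappa/\sigma}\mu(R_\theta')=e^{31\kappa k_0/\sigma}\mu(R_\theta')\le e^\epsilon\mu(R_\theta').
\label{eq:contract}
\end{equation}
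For any $\mathcal E\subseteq\Theta$, \eqref{eq:tail} and \eqref{eq:contract} give $\sum_{\theta\in\mathcal E}\mu(R_\theta)\le e^\epsilon\sum_{\theta\in\mathcal E}\mu(R_\theta')+\delta$, as required.
\end{proof}

\subsection{Submodular and generalized linear losses}
A bounded submodular function may oscillate arbitrarily along each coordinate, and it may couple all the coordinates. It is nevertheless dominated with an absolute constant.

\begin{theorem}
\label{thm:sub}
Every submodular or supermodular function $G:\T^p\to[0,1]$ is $8$-dominated. Consequently, if each loss is such a function, mechanism \eqref{eq:mech} with $\sigma=500\lceil\log_2(1/\delta)\rceil/\epsilon$ is $(\epsilon,\delta)$-differentially private for all $p$, $m$, $\Theta$ and $r$.
\end{theorem}

\begin{proof}
Replacing $G$ by $1-G$ if necessary, assume that $G$ is submodular. Write $\bot=\min\T$ and $\top=\max\T$, and use the same symbols for the constant vectors. Let $U$ be a uniformly random subset of $V$. Write $[\theta,\eta]$ for the random vector equal to $\theta$ on $U$ and to $\eta$ outside $U$, and put $\omega=[\top,\bot]$. Let $c_j(t)$ be the expected value of $G$ at $\omega$ with coordinate $j$ replaced by $t$. Define
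$$C(\theta)=\sum_jc_j(\theta_j),\qquad o_j=\max_tc_j(t)-\min_tc_j(t),$$
$$g_1(\theta)=2\,\E\,G([\theta,\bot])-C(\theta),\qquad g_2(\theta)=2\,\E\,G([\theta,\top])-C(\theta).$$
Both $g_1$ and $g_2$ are submodular, because $C$ is separable.

\emph{Increments.} Fix $j$ and $t<t'$. Let $\partial$ denote the increment of a function when coordinate $j$ is raised from $t$ to $t'$, viewed as a function of the other coordinates. The event $j\in U$ has probability $1/2$ and is independent of $U\setminus\{j\}$. Hence
$$\partial(g_1+C)(\theta)=\E\,(\partial G)([\theta,\bot]),\qquad \partial(g_2+C)(\theta)=\E\,(\partial G)([\theta,\top]).$$
Also $\partial C=\E\,(\partial G)(\omega)$, and $\partial G$ is non-increasing. The vector $[\theta,\bot]$ lies below both $\theta$ and $\omega$. The vector $[\theta,\top]$ lies above both $\theta$ and $[\bot,\top]$, and the latter has the same law as $\omega$. With $G_0=G-C$, it follows that
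$$\partial g_1\ge\max\{0,\partial G_0\},\qquad\partial g_2\le\min\{0,\partial G_0\}.$$
In particular, $g_1$ is non-decreasing and $g_2$ is non-increasing. Summing increments from $\theta\wedge\eta$ up to $\eta$, and from $\theta\wedge\eta$ up to $\theta$, gives
\begin{align*}
G_0(\eta)-G_0(\theta\wedge\eta)&\le g_1(\eta)-g_1(\theta\wedge\eta)\le g_1(\theta\vee\eta)-g_1(\theta\wedge\eta),\\
G_0(\theta\wedge\eta)-G_0(\theta)&\le g_2(\theta\wedge\eta)-g_2(\theta)\le g_2(\theta\wedge\eta)-g_2(\theta\vee\eta).
\end{align*}
The right-hand sides are symmetric in $\theta$ and $\eta$, so
\begin{equation}
\begin{split}
|G(\eta)-G(\theta)|\le{}&g_1(\theta\vee\eta)-g_1(\theta\wedge\eta)\\
&+g_2(\theta\wedge\eta)-g_2(\theta\vee\eta)+\sum_{j:\theta_j\ne\eta_j}o_j .
\end{split}
\label{eq:three}
\end{equation}

\emph{The polymatroid function.} For $S\subseteq V\times\T$, let $S_j=\{t:(j,t)\in S\}$. Define vectors $S^+$ and $S^-$ by $S_j^+=\max(S_j\cup\{\bot\})$ and $S_j^-=\min(S_j\cup\{\top\})$. Put
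$$H(S)=\big(g_1(S^+)-g_1(\bot)\big)+\big(g_2(S^-)-g_2(\top)\big)+\sum_{j:S_j\ne\varnothing}o_j .$$
We have $(S\cup S')^+=S^+\vee S'^+$ and $(S\cap S')^+\le S^+\wedge S'^+$. Since $g_1$ is non-decreasing and submodular, the first term is a polymatroid function. The same argument with the order reversed applies to the second term. The third is a coverage function.

For $S=E_\theta\cup E_\eta$ we have $S^+=\theta\vee\eta$ and $S^-=\theta\wedge\eta$, and no $S_j$ is empty. For $S=E_\theta\cap E_\eta$ we have $S^+\le\theta\wedge\eta$ and $S^-\ge\theta\vee\eta$, and $S_j$ is empty exactly when $\theta_j\ne\eta_j$. So \eqref{eq:three} implies \eqref{eq:dom}.

\emph{Its total value.} At $S=V\times\T$ the terms in $C$ cancel, and
$$H(V\times\T)=4\,\E\,G(\omega)-2G(\bot)-2G(\top)+\sum_jo_j\le4+\sum_jo_j.$$
Choose $t_j\le t_j'$ with $|c_j(t_j')-c_j(t_j)|=o_j$, and let $W=\{j:c_j(t_j')\ge c_j(t_j)\}$.

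Start at the vector equal to $t_j$ for $j\in W\cap U$ and to $\bot$ elsewhere. Raise the coordinates in $W\cap U$ to $t_j'$, one at a time. All the vectors visited lie below $\omega$, so each increment of $G$ is at least the corresponding increment at $\omega$. The total increase is at most $1$. Taking expectations gives $\frac12\sum_{j\in W}o_j\le1$.

Next, start at the vector equal to $t_j$ for $j\notin W\cup U$ and to $\top$ elsewhere. Raise the coordinates outside $W\cup U$ to $t_j'$. All the vectors visited lie above $\omega$, so each increment is at most the corresponding increment at $\omega$. The total change is at least $-1$, which gives $\frac12\sum_{j\notin W}o_j\le1$.

Hence $H(V\times\T)\le8$. The privacy statement follows from Theorem~\ref{thm:privacy}.
\end{proof}

The theorem includes hypergraph cuts with hyperedges of any size. It also includes the exact maximization of sums of bounded submodular functions, such as coverage and facility location, under any constraints. We next turn to the generalized linear models considered in~\cite{KD}.

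\begin{proposition}
\label{prop:glm}
Suppose that $\Omega_\infty(\theta)\le B$ on $\Theta$, and that every record $d=(x,y)$ has $\Omega_\infty^*(x)\le B^*$. If $l(\theta;d)=\phi(x^\top\theta,y)$ and $\phi$ is $L$-Lipschitz in its first argument, then $l(\cdot\,;d)$ is $2LBB^*$-dominated. The same holds with both norms replaced by the $L_2$ norm.
\end{proposition}

\begin{proof}
The norms depend only on the absolute values of the coordinates, so $\sum_j|x_j\theta_j|\le BB^*$ on $\Theta$. Let
$$H(S)=\min\Big\{2BB^*,\sum_{(j,t)\in S}|x_jt|\Big\}.$$
This is a polymatroid function, and the truncation has no effect on subsets of $E_\theta\cup E_\eta$. The right-hand side of \eqref{eq:dom} therefore equals $\sum_{j:\theta_j\ne\eta_j}|x_j|(|\theta_j|+|\eta_j|)$, which is at least $|x^\top\theta-x^\top\eta|$. So $LH$ dominates the loss.
\end{proof}

\subsection{Private combinatorial algorithms for structured sparsity}
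We measure how selective a penalty $F$ is by
$$Z_F=\sum_{A\subseteq V}(2m)^{|A|}e^{-F(A)}.$$
For $F(A)=|A|\log(2mp)$ we have $Z_F=(1+1/p)^p\le e$. If $V$ is partitioned into $q$ groups and $F(A)$ charges $|g|\log(2m+1)+\log q$ for each group $g$ that meets $A$, then again $Z_F\le e$. For $F=0$ we have $\log Z_F=p\log(2m+1)$.

\begin{theorem}[Utility guarantee]
\label{thm:utility}
Let $\priv$ be given by \eqref{eq:mech}.
\begin{itemize}
\item[(a)] For any $r$, with probability at least $1-\beta$, all $\eta\in\Theta$ satisfy
$$\mathcal L(\priv;D)\le\mathcal L(\eta;D)+\frac{2\sigma\log(pm/\beta)}{n}\,|\supp(\priv-\eta)| .$$
\item[(b)] Let $r(\theta)=\lambda F(\supp(\theta))$ with $\lambda\ge2\sigma$. For every $D$ and every $\eta\in\Theta$,
$$\E\,\hat J(\priv)\le\hat J(\eta)+\frac\lambda n\big(F(\supp(\eta))+\log Z_F\big).$$
\item[(c)] If in addition the records are i.i.d.\ and the losses lie in $[0,1]$, then
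$$\E\,J(\priv)\le J(\eta)+\frac\lambda n\big(F(\supp(\eta))+\log Z_F\big)+\frac1{8\lambda}.$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) By optimality, $n\mathcal L(\priv;D)-n\mathcal L(\eta;D)\le b^\top(e_{\priv}-e_\eta)$. This is at most $2\|b\|_\infty|\supp(\priv-\eta)|$. A union bound gives $\|b\|_\infty\le\sigma\log(pm/\beta)$ with probability at least $1-\beta$.

(b) Put $\xi(\theta)=b^\top(e_\theta-e_0)$, which is a sum of $2|\supp(\theta)|$ independent Laplace variables. Since $\lambda\ge2\sigma$,
$$\E\,e^{\xi(\theta)/\lambda}\le(4/3)^{2|\supp(\theta)|}\le2^{|\supp(\theta)|}.$$
By optimality,
\begin{equation}
n\hat J(\priv)\le n\hat J(\eta)+r(\eta)-\xi(\eta)+\big[\xi(\priv)-r(\priv)\big].
\label{eq:basic}
\end{equation}
We have $\E\,\xi(\eta)=0$, and Jensen's inequality gives
$$\E\max_{\theta}\big[\xi(\theta)-r(\theta)\big]\le\lambda\log\sum_\theta\E\,e^{(\xi(\theta)-r(\theta))/\lambda}\le\lambda\log Z_F .$$

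(c) Add $n(J-\hat J)(\priv)$ to both sides of \eqref{eq:basic} and include it in the bracket. The data are independent of $b$, and Hoeffding's lemma gives $\E\,e^{n(J-\hat J)(\theta)/\lambda}\le e^{n/(8\lambda^2)}$ for each $\theta$. The expected maximum of the bracket is therefore at most $\lambda\log Z_F+n/(8\lambda)$.
\end{proof}

The noise enters (b) and (c) only through the condition $\lambda\ge2\sigma$. Once the regularization is that strong, privacy adds nothing to these bounds. For submodular losses the mechanism is also efficient.

\begin{corollary}
\label{cor}
Let the losses be submodular on $\T^p$ with values in $[0,1]$, where $\T\subset[0,\infty)$, and let the records be i.i.d. Let $F$ be a polymatroid function and $\Lambda\ge1$. There is an $(\epsilon,\delta)$-differentially private algorithm, consisting of one submodular minimization, such that
$$\E\,J(\priv)-J(\eta)=O\bigg(\sqrt{\frac\Lambda n}+\frac{\Lambda\log(1/\delta)}{\epsilon n}\bigg)$$
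for every $\eta\in\T^p$ with $F(\supp(\eta))+\log Z_F\le\Lambda$. It uses a number of arithmetic operations and evaluations of $l$ and $F$ that is polynomial in $p$, $m$ and $n$.

In particular, let the losses $[0,1]^p\to[0,1]$ be submodular and $L$-Lipschitz in the $L_\infty$ norm, and let $s\ge1$. Then the bound holds against all $s$-sparse $\eta\in[0,1]^p$, with $m=\lceil Ln\rceil+1$ and $\Lambda=s\log(2mp)+1$.
\end{corollary}

\begin{proof}
Take $\Theta=\T^p$, $\sigma$ as in Theorem~\ref{thm:sub}, and $\lambda=\max\{2\sigma,\sqrt{n/\Lambda}\}$. Theorems~\ref{thm:sub} and~\ref{thm:utility}(c) give privacy and the risk bound.

On non-negative vectors, $\supp$ turns $\vee$ and $\wedge$ into $\cup$ and $\cap$, so $F(\supp(\theta))$ is submodular. The noise term is separable, so the whole objective is submodular. The map $\theta\mapsto\{(j,t):0<t\le\theta_j\}$ identifies $\T^p$ with a family of subsets of $p(m-1)$ elements that is closed under union and intersection. A submodular function on such a family can be minimized exactly in strongly polynomial time~\cite{Schrijver}.

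For the last statement, use the uniform grid with $m$ points and $F(A)=|A|\log(2mp)$. Rounding $\eta$ down to the grid does not enlarge its support, and changes each loss by at most $1/n$.
\end{proof}

\subsection{Lower bounds}
The first result concerns mechanism \eqref{eq:mech}, and the second concerns all algorithms. Both are proved in the appendix.

\begin{proposition}
\label{prop:noise}
Let $\Theta=\{0,1\}^p$, $r=0$ and $n=1$. Suppose that \eqref{eq:mech} is $(\epsilon,\delta)$-differentially private for a family of losses that contains the zero loss.
\begin{itemize}
\item[(a)] If the family contains the submodular loss $\min\{|\supp(\theta)|,1\}$, and if $p\ge6$ and $2^p\delta\le\epsilon$, then $\sigma\ge p/(12\epsilon)$.
\item[(b)] If the family contains the loss $|\supp(\theta)|\bmod2$, then $\sigma\ge p/(2\epsilon+8\delta)$.
\end{itemize}
\end{proposition}

With $p=\lfloor\log_2(\epsilon/\delta)\rfloor$, part (a) shows that the scale in Theorem~\ref{thm:sub} is optimal up to a constant when $\delta\le\min\{\epsilon^2,\epsilon/64\}$. It also shows that no dimension-free scale gives $\delta=0$. Part (b) shows that boundedness of the losses is not enough.

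\begin{proposition}
\label{prop:risk}
Let $\T\subset[0,\infty)$ and $1\le s\le p$. Put
$$N=\min\{\lfloor p/s\rfloor(m-1),\ \epsilon/\delta\},\qquad n_0=\lfloor\epsilon^{-1}\log(N/4)\rfloor,$$
and assume $n_0\ge1$ and $n\ge sn_0$. There is a family of submodular losses $\T^p\to[0,1]$ with the following property. For every $(\epsilon,\delta)$-differentially private algorithm, there is a dataset on which some $s$-sparse vector has zero loss and $\E\,\hat J(\priv)\ge sn_0/(4n)$.
\end{proposition}

For $s\le\sqrt p$, $\delta\le\epsilon/(pm)$ and $pm$ larger than a constant, this is $\Omega(s\log(pm)/(\epsilon n))$. Theorem~\ref{thm:utility}(b) with $\lambda=2\sigma$ matches it up to a factor $O(\log(1/\delta))$.

\section{Conclusion and future work}
We proved that objective perturbation is private with dimension-free noise for all bounded submodular losses, whatever the constraints and the regularizer. Exact combinatorial algorithms for such objectives therefore need no change beyond noise on their unary costs. The structure of the symmetric submodular polyhedron, which~\cite{KD} suggested exploiting, enters through the greedy vectors of Lemma~\ref{lem:dir}.

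Three limitations remain. First, privacy requires an exact minimizer. This is available in polynomial time for submodular objectives, but not in general for the losses of Proposition~\ref{prop:glm}. Second, we treat the combinatorial penalty on a grid, and we do not analyze a linear perturbation of the continuous relaxation. Third, the risk has an extra factor $\log(1/\delta)$ compared with the exponential mechanism. Proposition~\ref{prop:noise} shows that lowering $\sigma$ cannot remove it, but a different perturbation might. It would also be interesting to characterize all the losses for which \eqref{eq:mech} is private with dimension-free noise.

\appendix
\section*{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
The mechanism minimizes $l(\theta;d)-z^\top\theta$, where the variables $z_j=b_{j,1}-b_{j,0}$ are independent with density $\frac1{4\sigma}(1+|z|/\sigma)e^{-|z|/\sigma}$. Put $q=\mathbb P[|z_j|<1]$. Then
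\begin{equation}
1-q=\Big(1+\frac1{2\sigma}\Big)e^{-1/\sigma}\le e^{-1/(2\sigma)}.
\label{eq:q}
\end{equation}
With the zero loss, the output is uniform on $\{0,1\}^p$.

(a) With the loss $\min\{|\supp(\theta)|,1\}$, the output is $0$ if all the $z_j$ are negative. It is also $0$ if one of them lies in $(0,1)$ and the others are negative. Privacy therefore gives $2^{-p}(1+pq)\le e^\epsilon2^{-p}+\delta$. Hence $q\le3\epsilon/p\le1/2$. By \eqref{eq:q},
$$\frac1{2\sigma}\le-\log(1-q)\le2q\le\frac{6\epsilon}p .$$

(b) With the parity loss, the output has a support of odd size only if an odd number of the $z_j$ are positive and all $|z_j|\ge1$. This event has probability $\frac12(1-q)^p$. Privacy and \eqref{eq:q} give $\frac12\le\frac12e^{\epsilon-p/(2\sigma)}+\delta$. Hence $p/(2\sigma)\le\epsilon-\log(1-2\delta)\le\epsilon+4\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
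Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. For $j$ in a block $B$ and $t\in\T\setminus\{0\}$, define
$$l(\theta;(j,t))=\tfrac12\mathbf 1[\theta_j\ne t]+\tfrac12\min\{|\supp(\theta)\cap(B\setminus\{j\})|,1\}.$$
These losses are submodular. For any $\theta$, at most one of the losses of a given block is zero, and the others are at least $1/2$. We also allow a blank record with zero loss.

In each block, draw one pair $(j,t)$ uniformly and independently, and put $n_0$ copies of it in the dataset. Fill the rest of the dataset with blank records. Some $s$-sparse vector then has zero loss.

Fix a block and replace its $n_0$ records by blank ones. The output is now independent of the pair drawn in that block, so it has zero loss on that pair with probability at most $1/N$. Applying the definition of privacy $n_0$ times, the same probability on the original dataset is at most
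$$\frac{e^{n_0\epsilon}}N+\delta\,\frac{e^{n_0\epsilon}-1}{e^\epsilon-1}\le e^{n_0\epsilon}\Big(\frac1N+\frac\delta\epsilon\Big)\le\frac12 .$$
Each block thus contributes at least $n_0/4$ to the expected total loss. Some fixed choice of the pairs gives the claim.
\end{proof}

\end{document}
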